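# Sample Complexity of Efficient Forecast Aggregation with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Chen showed that learning the Bayesian aggregator of $n$ forecasts takes exponentially many samples for arbitrarily correlated experts, and few samples for experts who are independent given the outcome. They asked what lies in between. We study experts who are independent given a hidden state. Each state has probability at least $1/k$, and each signal that is possible in a state has probability at least $\beta$ there. With $K=nk/(\beta\varepsilon\delta)$, we learn an $\varepsilon$-optimal aggregator with probability $1-\delta$ from $K^{O(1)}$ samples, in time $\exp((\beta^{-1}\log K)^{O(1)})$. No separation, rank or identifiability condition is needed. For constant $\beta$, this learns mixtures of $k$ product distributions from polynomially many samples in quasi-polynomial time; the best published general algorithm takes time $(n/\varepsilon)^{O(k^2)}$. We also prove that statistical query algorithms of polynomial accuracy, including ours, need a running time of this form. The main tool is a fourth-moment inequality that bounds moments the principal cannot observe by moments that she can.

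## 1 Introduction

A central bank asks forty economists for the probability of a recession. Their forecasts move together, even in years with the same outcome, because they all respond to conditions that the bank does not record. To combine the forecasts well, the bank has to learn this dependence from past data.

Lin and Chen [LC23] determined how hard this is at two extremes. If $n$ experts have $m$ possible signals each and are arbitrarily correlated, then $\Omega(m^{n-2}/\varepsilon)$ samples are necessary. If they are independent given the outcome, then $\tilde O(1/\varepsilon^2)$ samples suffice. They left the exploration of intermediate models open.

The classical intermediate model is the *latent class model*, in which the experts are independent given a hidden state with at most $k$ values. With two states it contains conditional independence. With enough states it contains every discrete information structure.

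The model has $O(nmk)$ parameters, so exhaustive search learns it from polynomially many samples, in exponential time. The known general algorithms are also exponential in $k$, and they estimate moments to an accuracy that needs exponentially many samples. So we ask:

> *Can a principal with limited computing time learn the optimal aggregator from polynomially many samples?*

**Main results.** Suppose each hidden state has probability at least $1/k$, and each conditional signal probability is either $0$ or at least $\beta$, where $\beta\le 1/m$. Let $K=nk/(\beta\varepsilon\delta)$.

1. An $\varepsilon$-optimal aggregator can be learned from $K^{O(1)}$ samples in time $\exp((\beta^{-1}\log K)^{O(1)})$. The algorithm learns the whole joint distribution of the reports and the outcome. (Theorem 4.1.)

2. Statistical query algorithms of tolerance $K^{-O(1)}$ need $K^{\Omega(\log K)}$ queries already for constant $\beta$. They need $\exp(\beta^{-\Omega(1)})$ queries for small $\beta$, even when signals are binary. (Theorem 5.1.)

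The exponents in the first result are absolute constants. Together, the results locate a threshold for statistical query algorithms: polynomial accuracy and quasi-polynomial time are compatible exactly when $1/\beta$ is polylogarithmic in $K$.

**Overview of the proofs.** Let $\mu_j$ be the vector of signal probabilities in state $j$, measured from some center, and let $w_j$ be the probability of that state. We need to approximate the tensor powers of $\mu_j$ up to nearly logarithmic order. They have too many entries to estimate one by one.

For Gaussian mixtures, Liu and Li [LL22] avoid this by growing a small subspace that contains the tensor powers. They can discard a polynomial $f$ once they have measured that $\sum_jw_jf(\mu_j)^2$ is small. Our principal cannot make this measurement. Each expert reports once per event, so only the multilinear part of $f^2$ can be estimated. That part may be negative, and one state can then conceal another.

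Our main observation is that positivity returns if we take fourth powers and add up all the partial derivatives. Writing $\operatorname{ml}$ for the multilinear part, every sufficiently short $\mu$ satisfies
$$\sum_U \operatorname{ml}\big((\partial_Uf)^4\big)(\mu)\ \ge\ \tfrac12 f(\mu)^4 .$$
From this we construct a subspace of polynomial dimension such that each tensor power is close to a combination, with polynomially bounded coefficient sum, of its elements multiplied by monomials. The many monomials cost time, but only their logarithm enters the sample size.

To apply this, we use half of the experts to select states near a given center and the other half to estimate moments. We then improve the centers repeatedly and finish with a concave likelihood maximization.

### 1.1 Related Works

**Forecast aggregation.** We use the learning model of [LC23]. Babichenko and Garber [BG21] study another intermediate model, in which experts see overlapping sets of independent signals. In their learnable case the optimal aggregator is linear in log-odds, which fails in our model.

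**Mixtures of product distributions.** This learning problem goes back to [KMR+94]. For binary coordinates, Feldman, O'Donnell and Servedio [FOS08] obtain time $(nk/\varepsilon)^{O(k^3)}$. The closest work is that of Chen and Moitra [CM19], who improve the exponent to $O(k^2)$ and identify the restriction to multilinear moments as the central difficulty. They also learn mixtures of subcubes, the case $\beta=1/2$, with exponent $O(\log k)$, but with a factor $k^{k^3}$ in time and samples.

Those results need no minimum weight, the general ones need no $\beta$, and all are polynomial for fixed $k$. Our improvement concerns growing $k$. Other algorithms assume rank or separation conditions [CR08, JO14, GJM+24].

**Techniques that we borrow.** Learning tensor powers through small subspaces is due to Liu and Li [LL22] and was developed by Diakonikolas and Kane [DK24]. Covers of component means appear in [DK20], and successively refined centers in [GKL24]. Splitting coordinates at random appears in [CR08]. Rounding with Gaussian vectors in quasi-polynomial time follows [BKS15].

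The statistical query argument is that of [BFJ+94, Kea98]. Two of our three hard families are standard: sparse parities and planted noisy XOR [FPV18]. To our knowledge, the fourth-moment inequality, its use in Proposition 4.3, and the third hard family are new.

## 2 Model

### 2.1 Forecast Aggregation with a Hidden State

An outcome $\omega\in\{0,1\}$ and signals $s_1,\dots,s_n$ are drawn from an unknown distribution $P$. Each signal has at most $m\ge2$ values. Expert $i$ reports $r_i=P(\omega=1\mid s_i)$, and the principal sees independent samples of $(\mathbf r,\omega)$.

The optimal aggregator for squared loss is $f^*(\mathbf r)=P(\omega=1\mid\mathbf r)$. An aggregator $\hat f$ is *$\varepsilon$-optimal* if $\mathbb E(\hat f-f^*)^2\le\varepsilon$.

**Definition 2.1.** Let $0<\beta\le1/m$. We call $P$ a *$(k,\beta)$-structure* if there is an unobserved state $\theta$ such that:

1. $\omega,s_1,\dots,s_n$ are independent given $\theta$;
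2. every value of $\theta$ has probability at least $1/k$;
3. every probability $P(s_i\mid\theta)$ is either $0$ or at least $\beta$.

The probabilities $P(\omega\mid\theta)$ are unrestricted, and states may be arbitrarily similar.

Reports are functions of signals, so they inherit these properties. Each possible report has probability at least $\beta/k$. Hence $O((k/\beta)\log(nm/\delta))$ samples reveal all possible reports, except with probability $\delta/5$. We then label each expert's reports by elements of $[m]$ and write $x\in[m]^n$ for the joint report. Let $w_j=P(\theta=j)$, let $R_j$ be the law of $x$ in state $j$, and let $P_j$ be the law of $(x,\omega)$ in state $j$.

### 2.2 Samples, Time and Statistical Queries

Time counts arithmetic operations on real numbers, with standard linear algebra and Gaussian sampling allowed.

A *statistical query* of tolerance $\tau$ specifies a function $\phi(x,\omega)\in[0,1]$ and receives $\mathbb E_P\phi$ up to error $\tau$. A *round* is a batch of queries chosen before any of them is answered. By Hoeffding's inequality, a round of $N$ queries can be answered from $O(\tau^{-2}\log(2N/\delta'))$ fresh samples, with failure probability $\delta'$.

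## 3 Preliminaries

**Parameters.** Let $K=nk/(\beta\varepsilon\delta)$, increased if necessary to exceed a large absolute constant. Put
$$L=\beta^{-1}\ln K,\qquad d=\lceil \ln K/\ln L\rceil .$$
Then
$$nm\le K,\qquad m,\ d,\ 2\ln K\le L\le K^2,\qquad K\le L^d\le K^3 .$$
In particular, $L^{O(d)}=K^{O(1)}$.

**Multilinear polynomials.** A vector $\mu\in\mathbb R^{nm}$ has one block $\mu_i\in\mathbb R^m$ for each expert. A *pattern* $U$ is a set of pairs $(i,a)\in[n]\times[m]$ with distinct experts $i$. Write $z^U=\prod_{(i,a)\in U}z_{ia}$.

A polynomial is *multilinear* if it is a combination of these monomials, which we declare orthonormal. The operator $\operatorname{ml}$ deletes all other monomials. Let $\mathcal H_t$ be the space of homogeneous multilinear polynomials of degree $t$, and let $\mathcal H=\bigoplus_{t\le d}\mathcal H_t$.

Let $\partial_U$ differentiate in the variables of $U$. Its adjoint is $\partial_U^*f=\operatorname{ml}(z^Uf)$, and both are contractions. For $f\in\mathcal H_t$ and $f_1,\dots,f_4\in\mathcal H$,
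$$\sum_U\|\partial_Uf\|^2=2^t\|f\|^2,\qquad \|\operatorname{ml}(f_1f_2f_3f_4)\|\le16^d\prod_a\|f_a\|. \tag{1}$$
The inequality follows from Cauchy–Schwarz, since a pattern of size at most $4d$ has at most $4^{4d}$ ordered partitions into four parts.

Put $u_t(\mu)=\sum_{|U|=t}\mu^Uz^U$. Then $\langle u_t(\mu),f\rangle=f(\mu)$ for $f\in\mathcal H_t$. Also,
$$u_{t+1}(\mu)=M_\mu u_t(\mu),\qquad M_\mu=\frac1{t+1}\sum_{i,a}\mu_{ia}\partial_{ia}^*\ \text{ on }\mathcal H_t,\qquad \|M_\mu\|\le\|\mu\|, \tag{2}$$
again by Cauchy–Schwarz. The *cost* of a linear combination is the sum of the absolute values of its coefficients.

**Hypercontractivity** [O'D14, Chapters 9–11]. A polynomial $Y$ of degree at most $t$ in Gaussian variables satisfies $\mathbb EY^4\le9^t(\mathbb EY^2)^2$.

Now take a finite product space in which each value of each coordinate has probability at least $b$. If $g$ is a sum of functions of at most $t$ coordinates each, then $\|g\|_p\le(p/b)^{t/2}\|g\|_2$ for all $p\ge2$.

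## 4 Sample Complexity of Efficient Aggregation

**Theorem 4.1.** *There is an algorithm that takes $K^{O(1)}$ samples from any $(k,\beta)$-structure, runs in time $\exp((\beta^{-1}\log K)^{O(1)})$, and returns an $\varepsilon$-optimal aggregator with probability at least $1-\delta$.*

*With the same probability, it returns a distribution $Q$ on $(x,\omega)$ with $\mathrm{KL}(P\|Q)\le\varepsilon$. Within the same time bound, $Q$ can be evaluated up to normalization and sampled in expected time. Once the possible reports are known, the algorithm accesses $P$ only through statistical queries of tolerance $K^{-O(1)}$.*

The proof treats reports as labels. It therefore applies to every mixture of product distributions that satisfies conditions 2 and 3 of Definition 2.1.

### 4.1 A Fourth-Moment Inequality

Call $\mu$ *short* if $\sum_i\|\mu_i\|_1^2\le1/(200d)$.

**Lemma 4.2.** *For every short $\mu$ and every $f\in\mathcal H$,*
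$$\sum_U\operatorname{ml}\big((\partial_Uf)^4\big)(\mu)\ \ge\ \frac12\sum_U\big(\partial_Uf(\mu)\big)^4\ \ge\ \frac12f(\mu)^4 .$$

*Proof.* Let $D_i=\sum_a\mu_{ia}\partial_{ia}$ and $D_I=\prod_{i\in I}D_i$. For $g\in\mathcal H$ and scalars $y_i$,
$$g(y_1\mu_1,\dots,y_n\mu_n)=\sum_{I\subseteq[n]}D_Ig(\mu)\prod_{i\in I}(y_i-1).$$
To obtain $\operatorname{ml}(g^4)(\mu)$, raise this to the fourth power, delete every monomial divisible by some $y_i^2$, and set all $y_i=1$. This turns $(y_i-1)^e$ into $\kappa_e=(-1)^e(1-e)$. Thus
$$\operatorname{ml}(g^4)(\mu)=\sum_{I_1,\dots,I_4}\ \prod_i\kappa_{e_i}\ \prod_{a=1}^4D_{I_a}g(\mu),$$
where $e_i$ counts the sets $I_a$ that contain $i$. The important point is that $\kappa_1=0$.

Put $Y(g)=\max_Vd^{-|V|/4}|\partial_Vg(\mu)|$ and $b_i=d^{1/4}\|\mu_i\|_1$. Then $|D_Ig(\mu)|\le Y(g)\prod_{i\in I}b_i$, and $\sum_ib_i^2\le1/200$. Separating the term in which all four sets are empty gives
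$$|\operatorname{ml}(g^4)(\mu)-g(\mu)^4|\le Y(g)^4\Big(\prod_i(1+6b_i^2+8b_i^3+3b_i^4)-1\Big)\le(e^{17/200}-1)Y(g)^4\le\frac{Y(g)^4}{10}.$$

Apply this to $g=\partial_Uf$ and sum over $U$. Bounding each maximum by a sum,
$$\sum_UY(\partial_Uf)^4\le\sum_V(\partial_Vf(\mu))^4\sum_{U\subseteq V}d^{-|V\setminus U|}\le e\sum_V(\partial_Vf(\mu))^4,$$
because only $|V|\le d$ contributes. Finally, $1-e/10>1/2$. ∎

### 4.2 Learning a Dictionary

Consider short vectors $\mu^{(l)}$ with nonnegative weights $p_l$ of total at most $1$. Write $\mathcal M(F)=\sum_lp_lF(\mu^{(l)})$. A *$\zeta$-oracle* takes a multilinear $F$ of degree at most $4d$ and returns $\mathcal M(F)$ up to error $\zeta\|F\|$.

**Proposition 4.3.** *Let $0<\eta<1$ and $X=nk2^d/\eta$. Using $X^{O(1)}$ rounds of calls to an $X^{-O(1)}$-oracle, and time $(nm)^{O(d)}X^{O(1)}$, one can compute sets $\mathcal D_t$ in the unit ball of $\mathcal H_t$, for $t\le d$, with the following property.*

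*If $\mu$ is a vector of the family with weight at least $1/(2k)$, then each $u_t(\mu)$ is within distance $\eta$ of a combination of $\mathcal D_t$ of cost $X^{O(1)}$.*

*Proof.* Define a tensor on $\mathcal H$ by
$$T(f_1,f_2,f_3,f_4)=\mathcal M(\operatorname{ml}(f_1f_2f_3f_4)).$$
We have $\sum_U\mathcal M(z^U)^2\le\max_le^{\|\mu^{(l)}\|^2}\le2$. Counting partitions as in (1) gives $\|T\|_F\le\Theta:=2\cdot16^d$.

*Step 1: the algorithm.* Fix a small $\gamma>0$, chosen below. Maintain a subspace $W=\bigoplus_tW_t$ with $W_t\subseteq\mathcal H_t$, starting from $W=\mathcal H_0$. Let $\Pi$ be the orthogonal projection onto $W$. A *shift* is a map $\partial_V\partial_U^*:W_t\to\mathcal H$ with $t+|U|\le d$ and $|V|\le d$.

In each round, consider all quadruples of shifts $O_1,\dots,O_4$. Estimate the tensor
$$(v_1,v_2,v_3,v_4)\mapsto T\big((I-\Pi)O_1v_1,O_2v_2,O_3v_3,O_4v_4\big) \tag{3}$$
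to Frobenius error $\gamma/4$, in orthonormal bases. View it as a matrix with rows indexed by its first argument. If some estimate has spectral norm above $\gamma/2$, take its top left singular vector $v$ and add $g=(I-\Pi)O_1v$ to $W$. Otherwise stop.

The new vector $g$ is homogeneous, orthogonal to the old $W$, and of norm at most $1$. Since shifts are contractions, $\|T(g,\cdot,\cdot,\cdot)\|_F\ge\gamma/4$. By Bessel's inequality there are at most $16\Theta^2/\gamma^2$ additions. By (1), oracle accuracy $(\gamma/\Theta)^{O(1)}$ suffices. At termination, every tensor (3) is bounded by $\gamma$ on unit vectors.

*Step 2: what termination certifies.* On $\mathcal H_t$ define
$$\|f\|_*=\max_U\|\Pi\partial_Uf\|,\qquad N(f)=\min\Big\{\sum_U\|v_U\|:\ f=\sum_U\partial_U^*v_U,\ v_U\in W_{t-|U|}\Big\}.$$
These are norms because $\mathcal H_0\subseteq W$, and they are dual to each other. Also $N(\partial_{ia}^*f)\le N(f)$ for $t<d$.

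Let $g=\partial_Vf$. Expanding $f$ in each of the four arguments gives
$$|T((I-\Pi)g,g,g,g)|\le\min\{\gamma N(f)^4,\Theta\|g\|^4\}\le\sqrt{\gamma\Theta}\,N(f)^2\|g\|^2 .$$
Moreover, $|T(\Pi g,g,g,g)|\le\Theta\|f\|_*\|f\|\|g\|^2$.

Now sum over $V$. By Lemma 4.2, every vector of the family contributes a nonnegative amount to $\sum_VT(\partial_Vf,\dots,\partial_Vf)$. So for $\mu$ of weight at least $1/(2k)$,
$$\frac{f(\mu)^4}{4k}\le2^d\|f\|^2\Big(\Theta\|f\|_*\|f\|+\sqrt{\gamma\Theta}\,N(f)^2\Big). \tag{4}$$

*Step 3: reducing the cost of an approximation.* Let $u=u_t(\mu)$, so $\|u\|\le1$. For $\alpha>0$, let $\rho_\alpha$ be the nearest point to $u$ in $\{h:\|h\|_*\le\alpha\}$, and put $v_\alpha=u-\rho_\alpha$.

Optimality gives $\langle v_\alpha,\rho_\alpha\rangle=\alpha N(v_\alpha)$. Expanding $\|u\|^2$ then shows that $\|\rho_\alpha\|\le1$ and $N(v_\alpha)\le1/(2\alpha)$. For any $v$ we also have
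$$\|\rho_\alpha\|^2\le\langle\rho_\alpha,u\rangle\le\|\rho_\alpha\|\|u-v\|+\alpha N(v),$$
and hence
$$\|\rho_\alpha\|^2\le\|u-v\|^2+2\alpha N(v). \tag{5}$$

Fix $\alpha<1$, put $\alpha'=\alpha^2/n$, and choose $\gamma=\Theta\alpha^2(\alpha')^4$. The polynomial $f=\rho_\alpha-\rho_{\alpha'}=v_{\alpha'}-v_\alpha$ satisfies
$$\|f\|\le2,\qquad\|f\|_*\le2\alpha,\qquad N(f)\le1/\alpha'.$$
By (4), $|\langle u,f\rangle|\le\xi:=(80k2^d\Theta\alpha)^{1/4}$. Also $\|v_\alpha\|\le\|v_{\alpha'}\|$, since these are the distances from $u$ to nested sets. Therefore
$$\|\rho_\alpha\|^2-\|\rho_{\alpha'}\|^2=2\langle u,f\rangle+\|v_\alpha\|^2-\|v_{\alpha'}\|^2\le2\xi. \tag{6}$$

*Step 4: induction on the degree.* Let $\rho^t,v^t$ denote $\rho_\alpha,v_\alpha$ for $u_t(\mu)$. By (2), $M_\mu v^t$ is within $\|\rho^t\|$ of $u_{t+1}(\mu)$. Furthermore, $N(M_\mu v^t)\le\|\mu\|_1N(v^t)\le n/(2\alpha)$. Applying (5) with $\alpha'$, and then (6), gives
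$$\|\rho^{t+1}\|^2\le\|\rho^t\|^2+\alpha+2\xi .$$
Since $\|\rho^0\|=\alpha$, a choice $\alpha=X^{-O(1)}$ makes $\|\rho^t\|\le\eta$ for all $t\le d$.

Let $\mathcal D_t$ consist of all $\partial_U^*b$, where $b$ ranges over an orthonormal basis of $W_{t-|U|}$. Then $v^t$ has cost at most $\sqrt{\dim W}/(2\alpha)=X^{O(1)}$. ∎

### 4.3 From Dictionaries to Aggregators

Identify a product distribution with its vector of marginals. These vectors form a convex set $\mathcal X\subset\mathbb R^{nm}$. A *$\Delta$-cover* is a finite subset of $\mathcal X$ containing a point within Euclidean distance $\Delta$ of every $R_j$.

Assign each expert independently and uniformly to $A$ or $B$. Each expert contributes at most $2$ to $D=\|R_j-R_l\|^2$. By Hoeffding's inequality, one side receives less than $D/4$ with probability at most $2e^{-D/16}$. So, except with probability $\delta/5$,
$$\|R_j-R_l\|\le\max\big\{L,\ 2\min(\|(R_j-R_l)_A\|,\|(R_j-R_l)_B\|)\big\}\quad\text{for all }j,l. \tag{7}$$
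We assume (7) from now on.

**Lemma 4.4 (localization).** *Let $\mathcal F$ be a $\bar\Delta$-cover with $\bar\Delta\ge L^2$ and $\ln|\mathcal F|\le\bar\Delta^2$. Put $\sigma=300L\bar\Delta$, and let $3e^{-L^2}\le\zeta\le1$.*

*Given $c\in\mathcal X$ with $\|R_j-c\|\le\bar\Delta$, one can implement a $\zeta$-oracle for a family of short vectors in which $(R_j-c)_B/\sigma$ has weight at least $1/(2k)$. Each call uses one statistical query of tolerance $\zeta^2/54$, and the implementation does not depend on $j$. The same holds with $A$ and $B$ exchanged.*

Call a procedure *admissible* if it uses tolerance $K^{-O(1)}$, at most $K^{O(1)}$ rounds, and time $\exp(L^{O(1)})$.

**Lemma 4.5 (centers).** *With probability at least $1-\delta/5$, an admissible procedure finds an $L^{-20}$-cover, together with $\mathcal F$ and $\bar\Delta=L^{O(1)}$ as in Lemma 4.4.*

**Lemma 4.6 (features).** *Let $q=\lceil\ln K\rceil$. Given these covers, an admissible procedure finds a list $\mathcal C$ of product distributions on $(x,\omega)$, and for each $C\in\mathcal C$ a set $\mathcal G_C$ of functions bounded by $K^{O(1)}$.*

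*For each $j$ there are $C_j\in\mathcal C$, whose support contains that of $P_j$, and a combination $g_j$ of $\mathcal G_{C_j}$ of cost $K^{O(1)}$, such that*
$$\|P_j/C_j\|_{2}\le2,\qquad\|g_j-P_j/C_j\|_{q}\le K^{-15}.$$
*Both norms are taken under $C_j$.*

**Lemma 4.7 (fitting).** *Given these features, an admissible procedure finds, with probability at least $1-\delta/5$, a distribution $Q$ with $\mathrm{KL}(P\|Q)=O(K^{-2})$. It can be evaluated and sampled as in Theorem 4.1.*

The four lemmas are proved in Appendix A.

**Finishing the proof of Theorem 4.1.** Run the three procedures in order. There are $K^{O(1)}$ rounds. The logarithm of the number of queries in a round is $L^{O(1)}\le K^{O(1)}$. So $K^{O(1)}$ samples answer all the queries, except with probability $\delta/5$. The five failure probabilities add up to at most $\delta$.

We have $\mathrm{KL}(P\|Q)=O(K^{-2})\le\varepsilon$. Return $\hat f(x)=Q(\omega=1\mid x)$. Pinsker's inequality and the chain rule give $\mathbb E(\hat f-f^*)^2\le\mathrm{KL}(P\|Q)/2$. ∎

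## 5 Lower Bounds

**Theorem 5.1.** *Fix $a\ge1$ and $\delta=1/3$. Suppose an algorithm learns $\varepsilon$-optimal aggregators for $(k,\beta)$-structures using statistical queries of tolerance $K^{-a}$. Then it needs:*

*(a) $K^{\Omega(\log K)}$ queries, for $m=2$, $\beta=1/3$, $k=2n$, $\varepsilon=1/600$ and large $n$;*

*(b) $K^{-2a}\exp(\Omega(\beta^{-1/2}))$ queries, for all sufficiently large $n$ and even $m$, with $\beta=1/(2m)$, $k=2^{n+1}$ and $\varepsilon=1/600$;*

*(c) $\exp(\Omega(\beta^{-1/2}))$ queries, for $m=2$, $k=n^2$, $\beta=1/(4\sqrt n)$, a constant $\varepsilon=\varepsilon(a)$ and infinitely many $n$.*

Part (a) rules out polynomial time. Part (b) rules out quasi-polynomial time as soon as $1/\beta$ exceeds every power of $\log K$. Part (c) shows that rare signals cause this difficulty even without a large alphabet.

As in [LC23], we make the reports reveal the signals while carrying no information about which instance was chosen.

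**Lemma 5.2.** *Let $D$ and $\pi$ be product distributions on signals, with $D>0$, $\pi\le3D$, and each ratio $\pi_i/D_i$ injective. Let $\chi_1,\dots,\chi_N$, with $N\ge6$, take values in $[-1,1]$ and satisfy*
$$\mathbb E_D[\chi_v\mid s_i]=0,\qquad\mathbb E_D\chi_v^2=b,\qquad|\mathbb E_D\chi_v\chi_{v'}|\le\gamma b\quad(v\ne v').$$
*Define*
$$P^v(s,\omega)=\tfrac14D(s)\big(1+(2\omega-1)\chi_v(s)\big)+\tfrac12\omega\,\pi(s).$$
*If $2\gamma\le\tau^2\le1$ and $\varepsilon<b/128$, then finding an $\varepsilon$-optimal aggregator for every $P^v$ with probability $2/3$ takes at least $\tau^2N/4$ queries of tolerance $\tau$.*

*Proof.* The report is $r_i=(D_i+2\pi_i)/(2D_i+2\pi_i)$. It determines the signal and does not depend on $v$.

Let $P^0$ correspond to $\chi=0$, and answer with $\mathbb E_{P^0}\phi$ whenever this is allowed. Let $V$ be the set of instances for which it is not allowed. Each $\chi_v/\sqrt b$ with $v\in V$ has correlation above $\tau$ in absolute value with $\phi(\cdot,1)-\phi(\cdot,0)$. Cauchy–Schwarz gives $\tau^2|V|^2\le|V|+\gamma|V|^2$, so $|V|\le2/\tau^2$.

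All instances have the same signal distribution. Under it, the optimal aggregators for $v\ne v'$ are at squared distance
$$\sum_s\frac{D^2(\chi_v-\chi_{v'})^2}{8(D+\pi)}\ge\frac b{32}>4\varepsilon.$$
So any output is $\varepsilon$-optimal for at most one instance. For each choice of its randomness, an algorithm making $t$ queries therefore succeeds on at most $2t/\tau^2+1$ instances. This must be at least $2N/3$. ∎

The three families are constructed in Appendix B.

## 6 Conclusion and Discussion

Dependence through a hidden state can be learned from polynomially many samples in quasi-polynomial time, provided signals are not too rare. This holds even when the states cannot be identified. With rare signals, statistical query algorithms cannot achieve both bounds.

**Limitations and future directions.**

- *Very unlikely states.* Our sample bound depends polynomially on the smallest state probability. A state that is too light to be located can disturb the moments of the others. We do not know whether condition 2 of Definition 2.1 can be replaced by a bound on the number of states.
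- *Exponents.* They are large and unoptimized. The upper and lower bounds on the logarithm of the running time agree only up to a polynomial.
- *Other algorithms.* Theorem 5.1 concerns statistical queries and does not bound arbitrary algorithms.
- *Proper learning.* Our distribution $Q$ is not itself a mixture of $k$ products.

## A Missing Proofs from Section 4

### A.1 Proof of Lemma 4.4

Let $\mathbf e(x)\in\mathcal X$ be the indicator vector of $x$. *Accept* $x$ if $\langle\mathbf e(x)-c,v\rangle\le3\bar\Delta$ for every unit vector
$$v=\frac{(c'-c)_A}{\|(c'-c)_A\|},\qquad c'\in\mathcal F,\quad (c'-c)_A\ne0.$$
Acceptance depends only on $x_A$. By Hoeffding's inequality, in each state such an inner product exceeds its mean by $t$ with probability at most $e^{-t^2}$, and likewise for the lower tail. State $j$ is therefore rejected with probability at most $|\mathcal F|e^{-4\bar\Delta^2}\le1/2$.

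Call state $l$ *far* if $\|(R_l-c)_A\|>6\bar\Delta$, and *near* otherwise. For a far state, take $c'$ within $\bar\Delta$ of $R_l$. The corresponding inner product has mean at least $4\bar\Delta$, so the state is accepted with probability at most $e^{-L^4}$.

For a near state, (7) gives $\|R_l-c\|\le15\bar\Delta$. Hence $\mu^{(l)}=(R_l-c)_B/\sigma$ is short. Our family consists of these vectors, with weights $p_l=w_lR_l(\text{accept})$.

Put $y=(\mathbf e(x)-c)_B/\sigma$. For a query $F$ with $\|F\|=1$, let $Z=\mathbf 1[\text{accept}]F(y)$. By conditional independence, the near states contribute exactly $\mathcal M(F)$ to $\mathbb EZ$. Always $F(y)^2\le(nm+1)^{4d}\le e^{4L^2}$. So the far states contribute at most $e^{-L^2}$ to each of $\mathbb E|Z|$ and $\mathbb EZ^2$.

In a near state, $y_i$ has covariance at most $I/2$. The second-moment matrix of $(1,y_i)$ thus has norm at most $1+2\|\mu_i^{(l)}\|^2$. Taking tensor products gives $\mathbb E_{R_l}F(y)^2\le2$. Consequently $\mathbb EZ^2\le3$.

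Clipping $Z$ to $[-9/\zeta,9/\zeta]$ changes its mean by at most $\zeta/3$. One query of tolerance $\zeta^2/54$ estimates the clipped mean within $\zeta/3$. The total error is at most $\zeta$. ∎

Below we run Proposition 4.3 for many centers in parallel. For centers to which Lemma 4.4 does not apply, we stop after the stated number of rounds and keep whatever dictionary results.

### A.2 Proof of Lemma 4.5

**Claim A.1.** *Let $S$ be a symmetric tensor of order $d$ with $\|S\|_F\le1$. Let $v$ be a unit vector with $|\langle S,v^{\otimes d}\rangle|\ge b^d$, where $0<b\le1$. For independent standard Gaussian vectors $G_i$, put $Z=S(G_1,\dots,G_{d-1},\cdot)$. Then $|\langle Z,v\rangle|>b\|Z\|/5$ with probability at least $\exp(-O(d^2/b^2))$.*

*Proof.* Let $n_t$ be the Frobenius norm of $S$ contracted with $t$ copies of $v$. Put $\kappa=2/b$, and choose $t\le d$ to maximize $\kappa^tn_t$. Then $t\ge1$, since $n_0\le1<\kappa^dn_d$.

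Shift the first $t-1$ Gaussian vectors by $hv$, where $h^2=d\kappa^2$. Under the shifted law,
$$\mathbb E\|Z\|^2=\sum_{i<t}\binom{t-1}ih^{2i}n_i^2\le\kappa^2n_t^2(h^2+\kappa^2)^{t-1}\le3\kappa^2h^{2(t-1)}n_t^2,$$
$$\mathbb E\langle Z,v\rangle^2=\sum_{i<t}\binom{t-1}ih^{2i}n_{i+1}^2\ge h^{2(t-1)}n_t^2 .$$
So the event $\langle Z,v\rangle^2>\|Z\|^2/(6\kappa^2)$ carries at least half of $\mathbb E\langle Z,v\rangle^2$. By Cauchy–Schwarz and hypercontractivity, its probability is at least $9^{-d}/4$.

The likelihood ratio of the shift has second moment $e^{(t-1)h^2}$. Another use of Cauchy–Schwarz gives probability at least $(9^{-d}/4)^2e^{-4d^2/b^2}$ under the original law. ∎

**Claim A.2.** *There is an absolute constant $a\ge1$ with the following property. Let $\mathcal F,\bar\Delta$ be as in Lemma 4.4, and let $\mathcal L$ be a $\Delta$-cover with $\Delta\le\bar\Delta$. Suppose $\lambda=L\bar\Delta/\Delta$ is at most $L^{O(1)}$, and put $\Gamma=\lambda^a$.*

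*With failure probability at most $ke^{-K}$, one can find a $\Delta\sqrt{1-1/\Gamma}$-cover of size at most $e^\Gamma|\mathcal L|$. The procedure is admissible when both input covers have size $\exp(L^{O(1)})$.*

*Proof.* Fix $j$ and $c\in\mathcal L$ within $\Delta$ of $R_j$. We keep $c$ in the new cover, so assume $\|R_j-c\|>\Delta/2$. On one side, say $B$, the distance is at least $\Delta/3$. Then $\mu=(R_j-c)_B/\sigma$ has norm between $1/(900\lambda)$ and $1$.

We produce a list of unit vectors, one of which satisfies
$$\langle z,\mu\rangle\ge\lambda^{-O(1)}\|\mu\|. \tag{8}$$
Include all signed coordinate vectors. One of them satisfies (8) if some block has $\|\mu_i\|>\|\mu\|/d$.

Otherwise, draw $d$ experts independently with probabilities $\|\mu_i\|^2/\|\mu\|^2$. They are distinct with probability at least $1/2$, which means that
$$\|u_d(\mu)\|^2\ge\frac{\|\mu\|^{2d}}{2\,d!}\ge\lambda^{-O(d)}.$$
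Apply Lemma 4.4 and Proposition 4.3 with $\eta=\lambda^{-O(d)}$ small enough that $\eta\le\|u_d(\mu)\|/2$. The approximating combination has cost $\lambda^{O(d)}$, and its inner product with $u_d(\mu)$ is at least $\|u_d(\mu)\|^2/2$. Hence some $g\in\mathcal D_d$ has $|g(\mu/\|\mu\|)|\ge\lambda^{-O(d)}$.

The symmetric tensor representing $g$ has Frobenius norm at most $1$. So Claim A.1 applies with $b=\lambda^{-O(1)}$. For each $g\in\mathcal D_d$, make $K\exp(O(d^2/b^2))$ trials, and list $\pm Z/\|Z\|$ whenever $Z\ne0$. Then (8) holds for a listed vector, except with probability $e^{-K}$. Only variables of $B$ are used, so these vectors are supported on $B$.

Do this for every $c$ and both sides. If $a$ is large enough, each center gets fewer than $e^\Gamma-1$ directions, and the good direction has $\langle z,R_j-c\rangle\ge\Delta/\sqrt\Gamma$. The point $c+\Delta z/\sqrt\Gamma$ is then at squared distance at most $\Delta^2(1-1/\Gamma)$ from $R_j$. Projecting it onto $\mathcal X$ does not increase this distance. ∎

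To prove the lemma, start with the uniform distribution, which is a $\sqrt n$-cover. Put $\Delta_*=L^{a+1}$.

While $\Delta>\Delta_*$, apply Claim A.2 with $\mathcal F=\mathcal L$ and $\bar\Delta=\Delta$. Here $\Gamma=L^a$, so there are at most $\Gamma\ln n+1$ steps. Throughout, $\ln|\mathcal L|\le\Gamma(\Gamma\ln n+1)\le\Delta_*^2$, as Lemma 4.4 requires.

Now fix $\mathcal F$ to be the resulting cover, and fix $\bar\Delta=\Delta_*$. Continue until $\Delta\le L^{-20}$. In these steps $\lambda\le L^{a+22}$. So there are $L^{O(1)}$ of them, and all covers have size $\exp(L^{O(1)})$. The total failure probability is at most $L^{O(1)}ke^{-K}\le\delta/5$. ∎

### A.3 Proof of Lemma 4.6

Project each point $c$ of the fine cover onto the face of $\mathcal X$ supported on $\{(i,a):c_{ia}\ge\beta/2\}$. Call the result $C$, and discard it if it has a positive entry below $\beta/2$.

Suppose $c$ is within $L^{-20}$ of $R_j$. By condition 3 of Definition 2.1, this face has exactly the support of $R_j$. So $C$ is also within $L^{-20}$ of $R_j$, has the same support, and is not discarded.

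Define a linear map $\Psi$ on multilinear polynomials by substituting
$$z_{ia}=\mathbf 1[x_i=a]/C_{ia}-1$$
when $C_{ia}>0$, and $z_{ia}=0$ otherwise. Under $C$, these blocks are independent and centered, with covariance at most $(2/\beta)I$. By hypercontractivity, for $f\in\mathcal H_t$,
$$\|\Psi f\|_{2q}\le(4q/\beta)^{t/2}(2/\beta)^{t/2}\|f\|\le L^t\|f\|. \tag{9}$$

The likelihood ratio of $R_j$ to $C$ on the experts in $B$ is
$$\sum_{t\ge0}\Psi u_t\big((R_j-C)_B\big).$$
By (9), its $2q$-norm is at most $1.1$, and the terms with $t>d$ contribute at most $K^{-19}$.

Apply Lemma 4.4 and Proposition 4.3 at the center $C$, with $\eta=K^{-18}(L\sigma)^{-d}=K^{-O(1)}$. Undoing the scaling multiplies degree $t$ by $\sigma^t$. So the likelihood ratio on $B$ is within $O(K^{-18})$, in $2q$-norm, of a combination of cost $K^{O(1)}$ of the functions $L^{-t}\Psi g$ with $g\in\mathcal D_t$. These functions have $2q$-norm at most $1$. Do the same for $A$.

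Extend $C$ by an independent uniform $\omega$. Take all products of a function from $A$, a function from $B$, and an indicator of a value of $\omega$. The ratio $P_j/C$ is the product of the two likelihood ratios and $2P_j(\omega)$. Norms multiply by independence. Thus $\|P_j/C\|_2\le2$, and our products approximate $P_j/C$ within $O(K^{-18})$ at cost at most some $H=K^{O(1)}$.

Finally, clip each product $g$ at $\pm K^{16}H$. This changes it by at most $\|g\|_{2q}^2/(K^{16}H)$ in $q$-norm. The total error is below $K^{-15}$. ∎

### A.4 Proof of Lemma 4.7

*A reference distribution.* Let $t_*=K^{O(1)}$ be specified below, and let $\nu_0$ be uniform. For $t=1,\dots,t_*$, estimate $P[C>2\nu_{t-1}]$ for every $C\in\mathcal C$, with tolerance $1/t_*$. Let $C^t$ maximize the estimate, and put $\nu_t=\max(\nu_{t-1},C^t)$ pointwise.

Step $t$ increases $\mathbb E_P\log_2\nu_t$ by at least $\max_CP[C>2\nu_{t-1}]-2/t_*$. This expectation stays in $[-K,0]$, and the maximum is nonincreasing in $t$. Hence $P[C>2\nu_t]\le2K/t$ for every $C$.

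Let $\nu$ be the normalization of $\nu_0+\sum_tC^t/t^2$. Then $\nu\ge\nu_t/(3t^2)$ and $\ln(1+1/\nu)\le K$. For $t\le t_*$,
$$P[C>6t^2\nu]\le2K/t,\qquad P[P>6t^3\nu]\le3K^2/t. \tag{10}$$
For the second bound, choose at each point a $j$ with $P_j\ge P$. If $P>6t^3\nu$ there, then $C_j>6t^2\nu$ or $P_j>tC_j$. Moreover,
$$P[P_j\ge P,\ P_j>tC_j]\le P_j[P_j>tC_j]\le4/t.$$
A union bound over $j$ gives (10).

*The objective.* Put $\Lambda=6K^{10}$. Consider combinations $h$ of the functions
$$\mathbf 1[C\le\Lambda\nu]\,Cg/\nu,\qquad C\in\mathcal C,\ g\in\mathcal G_C,$$
with cost at most the bound in Lemma 4.6. All such $h$ are bounded by some $S=K^{O(1)}$, with $S\ge1$, that does not depend on $\nu$. Set $t_*=\lceil K^6S\rceil$.

Let $\psi(y)=\ln(K^{-2}+y)$ for $y\ge0$, continued by its tangent line for $y<0$. It is concave and $K^2$-Lipschitz. We maximize the concave function
$$J(h)=\mathbb E_P\psi(h)-\mathbb E_\nu|h| .$$

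*A good feasible point.* Let $E_j=\{C_j\le\Lambda\nu\}$, and define
$$h^\circ=\sum_jw_j\mathbf 1_{E_j}P_j/\nu,\qquad h^*=\sum_jw_j\mathbf 1_{E_j}C_jg_j/\nu .$$
Then $h^*$ is feasible, and $\mathbb E_\nu|h^*|\le1+K^{-15}$. By (10), $h^\circ=P/\nu$ outside a set of probability at most $2K^{-3}$. Since $h^\circ\ge0$,
$$\mathbb E_P\psi(h^\circ)\ge\mathrm{KL}(P\|\nu)-O(K^{-2}).$$

Put $\Lambda'=6t_*^3$. Everywhere, $\psi(h^\circ)-\psi(h^*)\le2K^2S$. By (10), the set $\{P>\Lambda'\nu\}$ contributes $O(K^{-2})$ to the expectation of this difference.

For the remaining points, let $\varphi_j=\mathbf 1_{E_j}\mathbf 1[P\le\Lambda'\nu]P/\nu$. We have $\varphi_j\le\Lambda'$ and $\mathbb E_{C_j}\varphi_j\le\Lambda$. By Hölder's inequality, these points contribute at most
$$K^2\sum_jw_j\mathbb E_{C_j}\big[\varphi_j|g_j-P_j/C_j|\big]\le K^2\,(\Lambda')^{1/q}\Lambda\,K^{-15}=O(K^{-2}),$$
because $(\Lambda')^{1/q}=O(1)$. Therefore
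$$J(h^*)\ge\mathrm{KL}(P\|\nu)-1-O(K^{-2}). \tag{11}$$

*Optimization.* We use the standard guarantee for entropic mirror ascent [Bub15, Chapter 4]. If a concave function on an $N$-point simplex has supergradients bounded by $G$ in each coordinate, then $O(G^2\tau^{-2}\log N)$ steps find its maximum within $\tau$. Coordinatewise errors of $\tau$ in the supergradients add $O(\tau)$.

Here the simplex is indexed by the signed features, $G=K^{O(1)}$, and $\log N=L^{O(1)}$. Each supergradient coordinate is a bounded expectation under $P$ minus one under $\nu$. We query the first and estimate the second by sampling from $\nu$, with total failure probability $\delta/5$. This gives an admissible procedure that finds $h$ with $J(h)\ge J(h^*)-K^{-2}$.

Put $Z=\mathbb E_\nu(K^{-2}+h_+)$ and $Q=\nu\,(K^{-2}+h_+)/Z$. Then
$$J(h)\le\mathbb E_P\ln(Q/\nu)+\ln Z-Z+K^{-2}\le\mathbb E_P\ln(Q/\nu)-1+K^{-2}.$$
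Together with (11), this gives $\mathrm{KL}(P\|Q)=O(K^{-2})$. Since $K^{-2}\le K^{-2}+h_+\le2S$, rejection sampling from $\nu$ generates $Q$ in $K^{O(1)}$ expected trials. ∎

## B Missing Proofs from Section 5

Each part of Theorem 5.1 applies Lemma 5.2 with $\tau=K^{-a}$. In each construction, one hidden state has probability $1/2$, outcome $\omega=1$ and signal distribution $\pi$. We describe the other states.

**Part (a).** Let $D$ be uniform on $\{\pm1\}^n$, and let $\pi_i(1)=\frac12+\frac1{6n}$. For $|S|=\lfloor\log_2n\rfloor$, put $\chi_S=\frac12\prod_{i\in S}s_i$. The hidden state records $s_S$. We have $b=1/4$, $\gamma=0$, $K=\Theta(n^2)$ and $N=n^{\Omega(\log n)}$.

**Part (b).** Let $D$ be uniform on $[m]^n$. Let each $\pi_i$ have distinct probabilities within a factor $1\pm1/n$ of $1/m$. For a balanced $v:[m]\to\{\pm1\}$, put $\chi_v=\frac12\prod_iv(s_i)$. The hidden state records $(v(s_1),\dots,v(s_n))$.

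Choose $v$ at random on half of $[m]$, and negate these values on the other half. Hoeffding's inequality gives $N=\lfloor e^{\sqrt m/8}\rfloor$ such functions with pairwise correlations at most $m^{-1/4}$ in absolute value. Thus $b=1/4$ and $\gamma=m^{-n/4}$. Since $K=\Theta(n2^nm)$, we have $2\gamma\le K^{-2a}$ once $n$ and $m$ exceed a constant depending on $a$.

**Part (c).** Fix an integer $\ell>28a$ and a large prime $h$. Index $n=h^2$ experts by $\mathbb F_h^2$. Under $D$, each signal is $1$ with probability $p=1/h$. Under $\pi$, it is $1$ with probability $p(1-1/n)$.

Let $S$ range over the graphs of polynomials of degree at most $\sqrt h$. There are at least $h^{\sqrt h}$ such sets. Each has size $h$, and any two share at most $\sqrt h$ points.

For $0\le j\le\ell$, let $D_{S,j}$ be $D$ with the probability on $S$ lowered to $p(1-j/(2\ell))$. Define
$$\chi_S=2^{-\ell-2}\sum_{j=0}^\ell(-1)^j\binom\ell j\frac{D_{S,j}}D .$$

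*These are $(k,\beta)$-structures.* Let $Y$ count the ones in $S$. Then $D_{S,j}/D=c_jt_j^Y$, where $1\le c_j\le4$ and $1/4\le t_j\le1-j/(2\ell)$, with $t_0=1$. We use the identity
$$D=D\,t_j^Y+\int_{t_j}^1D\,Yt^{Y-1}\,dt .$$
The integrand is a polynomial in $t$ of degree below $h$. So we may replace the integral exactly by the $h$-point Gauss–Legendre rule. Its weights are at least $(1-t_j)/h^2$. Indeed, a normalized weight is the reciprocal of the sum of squares of the first $h$ orthonormal Legendre polynomials at its node, and that sum is at most $\sum_{i<h}(2i+1)=h^2$.

For each node $t$,
$$D\,Yt^{Y-1}=\sum_{i\in S}D\,\mathbf 1[s_i=1]\,t^{Y-1}.$$
Every summand is a product measure of mass at least $p/4$. After normalization, its signal probabilities are $0$ or at least $p/4=\beta$.

Average these decompositions of $D$ over $j$, with weights $2^{-\ell}\binom\ell j$. In the state $D_{S,j}$, set $\mathbb E[2\omega-1\mid\theta]=(-1)^jc_j/4$. In the states arising from the integrals, let $\omega$ be uniform. This realizes $\chi_S$, and in particular $|\chi_S|\le1$. Every state has probability at least $1/(16\ell2^\ell h^3)$, which exceeds $n^{-2}$ for large $h$.

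*Correlations.* The marginals of $D_{S,j}$ are affine in $j$ and $\ell\ge2$, so $\mathbb E_D[\chi_S\mid s_i]=0$. With $\kappa=1/(4\ell^2(h-1))$,
$$\mathbb E_D\Big[\frac{D_{S,j}D_{S',j'}}{D^2}\Big]=(1+jj'\kappa)^{|S\cap S'|}.$$
Let $\Delta_t=\sum_j(-1)^j\binom\ell jj^t$. It vanishes for $t<\ell$, and $|\Delta_\ell|=\ell!$. Therefore
$$\mathbb E_D\chi_S\chi_{S'}=4^{-\ell-2}\sum_{t\ge\ell}\binom{|S\cap S'|}t\kappa^t\Delta_t^2 .$$

For $S=S'$, the term $t=\ell$ gives $b\ge(16\ell^3)^{-\ell}/16$. So we may fix $\varepsilon<b/128$ depending only on $a$. For $S\ne S'$, the inequality $\binom ut\le(u/h)^t\binom ht$ for $u\le h$ gives $\gamma=h^{-\ell/2}$.

Finally, $K=\Theta_a(h^7)$, so $2\gamma\le K^{-2a}$ for large $h$. Lemma 5.2 yields at least $K^{-2a}h^{\sqrt h}/4=\exp(\Omega(\beta^{-1/2}))$ queries. ∎
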